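\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}

\begin{document}
\begin{frontmatter}
\title{Set Systems Induced by Stable Matchings on Few Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the family of sets of right vertices that stable matchings cover as the set of left vertices varies, when some left vertices are fixed, only some right vertices are observed, and arbitrarily many parallel edges are allowed.
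Among the set systems $\cF$ that contain the empty set and the ground set, we characterize those that arise, and we determine the number of vertices needed to within a factor $O(\log|\cF|)$.
In particular, $O(n^2)$ vertices suffice for every antimatroid on $n$ elements.
Exponentially many are needed in the worst case if one uses maximum-weight matchings instead, forbids parallel edges, or forbids fixed vertices.
\end{abstract}
\end{frontmatter}

\section{Introduction}
An \emph{antimatroid} is a nonempty set system $(S,\cF)$ that is closed under union and is \emph{accessible}, meaning that each nonempty member contains a member with one element fewer; see \cite{KLS}.
Antimatroids have been represented by point configurations \cite{KNO} and by path-independent choice functions \cite{Koshevoy}.
Kawase and Yamaguchi \cite{KY} found a representation by matchings.
For a set $X$ of left vertices of a bipartite graph, let $F(X)$ be the set of right vertices covered by a stable matching, or by the maximum-weight matching, when the other left vertices are deleted.
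They proved that, in either model, the images of such maps are exactly the antimatroids.

Their representation has one left vertex for each nonempty member of $\cF$.
Other representation theorems for stable matchings are of a similar scale.
Blair \cite{Blair} realized every finite distributive lattice by stable matchings, and En and Faenza \cite{EF} realized every finite lattice $L$ by $O(|L|^4)$ agents with path-independent choice functions.
There are doubly exponentially many antimatroids, so exponentially many bits are unavoidable \cite{KY}.
This leaves open whether a market must have many \emph{agents} to produce a complicated set system.
It is also natural to ask which set systems matchings produce beyond antimatroids, and whether richer preferences, such as those given by valuated matroids, produce more.

We answer these questions in a model with two features familiar from the work of Hatfield and Milgrom \cite{HM}.
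Two vertices may be joined by parallel edges (contracts), and some left vertices may be \emph{fixed}, that is, always present (an endowment).
The other left vertices are \emph{free}.
We record only the covered vertices in a designated set $S$ of right vertices.

Our main result is as follows.
To a set system with $\emptyset,S\in\cF$ and $|S|=n\ge1$ we attach a \emph{radius} $\rho$, which measures how well the chains of $\cF$ are connected (Definition~\ref{def:radius}).
The system is induced by stable matchings if and only if $\rho$ is finite.
In that case, at least $\max\{n,\rho\}$ free vertices are needed, and
\[O\bigl((n+\rho)\log|\cF|\bigr)\]
vertices in total suffice (Theorems~\ref{thm:rep} and~\ref{thm:char}).
The number of edges may be exponential.

In particular, every antimatroid is induced by an instance with $O(n^2)$ vertices (Corollary~\ref{cor:anti}).
Moreover, take any monotone map on the subsets of a $k$-element set whose value grows by at most one element when one element is added.
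Apart from elements that lie in all of its values or in none, its image is induced by an instance with $O(k^2)$ vertices (Corollary~\ref{cor:univ}).
Such maps include the rejection maps of all path-independent, size-monotone choice functions.
Thus one-to-one stable matchings are universal as far as images are concerned.
By comparison, endowed assignment valuations do not exhaust the gross substitutes valuations \cite{OPL}.

The quadratic bound for antimatroids becomes exponential under each of three changes to the model.
Without parallel edges this follows by counting.
Without fixed vertices it is Theorem~\ref{thm:fixed}.
Maximum-weight matchings induce the same set systems as stable matchings, but for almost every antimatroid they need $\Omega(2^{n/3}n^{-1/6})$ free vertices, however many fixed ones they have (Theorem~\ref{thm:weight}).
Parallel edges also give a common framework for the two models, of the kind asked for in \cite{KY} (Propositions~\ref{prop:weight} and~\ref{prop:nofixed}).

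The construction has three steps.
We realize a sequence of chains by a serial dictatorship.
We then store exponentially many such instances on the same vertices and select one by a binary code.
Finally, we ensure that the output belongs to $\cF$ even when the input is not a valid code.
The use of stable matchings as circuits goes back to Mayr and Subramanian \cite{MS}; see also \cite{CFL}.
The second step was suggested by Razborov's bound on submodular complexity measures \cite{Razborov92} and its constructive counterparts \cite{Potechin,RZ}, and it encodes a bit string as a number in the way that Rosenbloom \cite{Rosenbloom} did for monotone real circuits.

Section~\ref{sec:pre} introduces the model and the radius.
Section~\ref{sec:rep} constructs the representations.
Section~\ref{sec:induce} proves the converse and the lower bound for weights, and the appendix treats instances without fixed vertices.

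\section{Preliminaries}\label{sec:pre}
All sets are finite, and we write $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$.
A bipartite graph $G=(U,V;E)$ has \emph{left} vertices $U$ and \emph{right} vertices $V$, and may have parallel edges.

A map $F\colon2^K\to2^S$ is \emph{incremental} if $F(X)\subseteq F(X+u)$ and $|F(X+u)|\le|F(X)|+1$ for all $X\subseteq K$ and $u\in K$.
For example, $X\mapsto X\setminus\Ch(X)$ is incremental if the choice function $\Ch$ is path-independent and size-monotone.
The \emph{image} of $F$ is $\{\,F(X)\mid X\subseteq K\,\}$.

We call a set system $(S,\cF)$ \emph{normal} if $S\neq\emptyset$ and $\emptyset,S\in\cF$.
The image of a nonconstant incremental map becomes normal when we discard the elements in $F(\emptyset)$ and those outside $F(K)$.

\subsection{Stable Matchings}
Suppose that each vertex of $G$ has a strict preference order, its \emph{list}, on the incident edges.
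Given a matching $M$, an edge is \emph{dominated} at its end $r$ if $r$ prefers an edge of $M$ to it.
The matching is \emph{stable} if every edge outside $M$ is dominated at one of its ends.

\begin{theorem}[\cite{GS,MW}; see \cite{Fleiner} for parallel edges]\label{thm:rural}
The deferred acceptance algorithm finds a stable matching, in whatever order the left vertices propose.
All stable matchings cover the same vertices.
\end{theorem}

\begin{definition}\label{def:instance}
A \emph{stable matching instance} consists of $G$, the lists, a set $K\subseteq U$ of \emph{free} vertices, and a set $S\subseteq V$ of \emph{observed} vertices.
The vertices of $U\setminus K$ are \emph{fixed}.
For $X\subseteq K$, let $F(X)$ be the set of vertices of $S$ covered by a stable matching after $K\setminus X$ is deleted.
We say that the instance \emph{induces} the map $F$, and also its image.
\end{definition}

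The model of \cite{KY} is the case in which $G$ is simple, $K=U$, and $S=V$.
By Theorem~\ref{thm:rural}, to determine $F(X)$ it suffices to exhibit one stable matching.

\begin{lemma}\label{lem:inc}
The map induced by a stable matching instance is incremental.
\end{lemma}
\begin{proof}
Run deferred acceptance for $X+u$, holding $u$ back until the run for $X$ is complete.
From then on, only one left vertex is proposing at any time.
Covered right vertices remain covered, and the run ends as soon as a new one is covered.
\end{proof}

We regard free vertices as inputs and observed vertices as outputs.
To \emph{connect} an output $v$ of one instance to an input $u$ of another, make $v$ unobserved, make $u$ fixed, and add an edge $uv$ that $u$ ranks first and $v$ ranks last.

\begin{lemma}\label{lem:compose}
Connect distinct outputs of one instance to distinct inputs of a second, disjoint instance.
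The resulting instance induces the composite map, in which each connected input $u$ is present exactly when the corresponding output $v$ is covered in the first instance.
\end{lemma}
\begin{proof}
Take a stable matching of the first instance, and one of the second with the inputs just described.
Add the new edge $uv$ whenever $v$ is uncovered.
In that case, all old edges at $u$ are dominated at $u$.
Otherwise, $uv$ is dominated at $v$.
Every other unused edge is dominated as before.
\end{proof}

Hence we may combine instances in any acyclic arrangement in which each output feeds at most one input, and the numbers of vertices add up.

\begin{example}\label{ex:sorter}
Suppose that $G$ is simple and that all right vertices rank the left vertices in the same order.
Let the present left vertices, in this order, each take their best uncovered neighbor.
This \emph{serial dictatorship} yields a stable matching.
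If moreover $G$ is complete with $m$ vertices on each side and every left vertex has the list $v_1,\dots,v_m$, then $F(X)=\{v_1,\dots,v_{|X|}\}$.
We call this instance a \emph{sorter}.
Observing only $v_1$ gives the OR of the inputs, and observing only $v_m$ gives their AND.
\end{example}

\begin{remark}
Parallel edges can be removed without changing $K$, $S$, or $F$, by a gadget of Cechl\'arov\'a and Fleiner \cite{CF}.
Replace each edge $e=uv$ by a new 6-cycle whose left vertices are fixed, and join $u$ and $v$ to opposite vertices of the cycle, keeping the graph bipartite.
The vertices $u$ and $v$ rank the joining edges as they ranked $e$.
Each cycle vertex ranks its successor first and its predecessor last.
A stable matching $M$ lifts as follows.
If $e\in M$, take the joining edges and the two cycle edges disjoint from them.
If $e$ is dominated at $u$, match each left vertex of the cycle to its successor.
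Otherwise, do so for each right vertex.
Thus our upper bounds also hold for simple graphs, as bounds on the number of \emph{free} vertices.
\end{remark}

\subsection{Maximum-Weight Matchings}
A \emph{weighted matching instance} has weights $w\colon E\to\mathbb R$ in place of the lists.
We assume that distinct matchings have distinct weights, as a small perturbation ensures.
Its induced map is defined as in Definition~\ref{def:instance}, using the maximum-weight matching.
Only the heaviest of several parallel edges can be used, so we take $G$ to be simple.
The following reduction is the discretization of salaries due to Crawford and Knoer \cite{CK}.

\begin{proposition}\label{prop:weight}
The map induced by a weighted matching instance is also induced by a stable matching instance with the same sets $U$, $V$, $K$, and $S$.
\end{proposition}
\begin{proof}
By rational approximation and scaling, we may assume that the weights are integers and that the weights of distinct matchings differ by more than $|U|$.
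Replace each edge $uv$ by one copy for each way of splitting $w(uv)$ into positive integer shares for $u$ and $v$.
Each vertex prefers larger shares and breaks ties arbitrarily.

Let $M$ be stable on the present vertices, and let $y_r$ be the share of $r$ in $M$, or $0$ if $r$ is uncovered.
Every present edge satisfies $w(uv)\le y_u+y_v+1$, since otherwise its copy that gives $y_u+1$ to $u$ is not dominated.
So every matching has weight at most $w(M)+|U|$, and $M$ corresponds to the maximum-weight matching.
\end{proof}

\subsection{Chains and the Radius}
Let $(S,\cF)$ be normal with $|S|=n$.
For an ordering $C$ of a set, let $C(t)$ be the set of its first $t$ elements.
A \emph{chain} of $\cF$ is an ordering $C$ of $S$ with $C(t)\in\cF$ for $t=0,\dots,n$, and we say that these sets \emph{lie on} $C$.

For orderings $C$ and $C'$ of the same set, write $C\to C'$ if no element comes more than one position later in $C'$ than in $C$.
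Equivalently, $C(t)\subseteq C'(t+1)$ for every $t$ less than the size of the set.
A \emph{walk of length $\rho$} is a sequence $C_0\to\dots\to C_\rho$ of chains of $\cF$.
Repetitions are allowed, since $C\to C$.

\begin{definition}\label{def:radius}
The \emph{radius} of $\cF$ is the least $\rho\ge0$ for which there is a chain $D$ such that each member of $\cF$ lies on a chain of some walk of length $\rho$ starting at $D$.
It is infinite if there is no such $\rho$.
\end{definition}

\begin{lemma}\label{lem:radius}
Let $(S,\cF)$ be normal with $|S|=n$.
\begin{enumerate}
\item[(a)] The radius is finite if and only if every member of $\cF$ lies on a chain of one sequence of chains in which consecutive chains differ by a swap of two adjacent elements.
\item[(b)] If $(S,\cF)$ is an antimatroid, then the radius is at most $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A sequence as described is a walk, so its existence makes the radius finite.
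Conversely, let $C\to C'$ be chains.
For $0\le t\le n$, the sets $C(0),\dots,C(t),C'(t+1),\dots,C'(n)$ are nested and thus define a chain.
These chains lead from $C'$ to $C$, and consecutive ones are equal or differ by an adjacent swap.
Since swaps are reversible, we can traverse the walks from $D$ one after another, returning to $D$ each time.

(b) By accessibility there is a chain $D$, and any $Y\in\cF$ has an ordering $y_1,\dots,y_q$ whose prefixes belong to $\cF$.
Let $C_j$ list $y_1,\dots,y_j$ and then the remaining elements in the order of $D$.
It is a chain because $\cF$ is union-closed.
It arises from $C_{j-1}$ by moving $y_j$ to position $j$, so $D=C_0\to\dots\to C_q$, and $Y$ lies on $C_q$.
\end{proof}

\begin{example}\label{ex:systems}
The system $\{\emptyset,\{1\},\{3\},\{1,2\},\{2,3\},\{1,2,3\}\}$ is accessible, but its only chains are $123$ and $321$, and its radius is infinite.
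After $\{2\}$ is added, we have $213\to123$ and $213\to321$.
The new system has radius $1$ and is not union-closed.

For a monotone function $h\colon2^T\to\{0,1\}$ and an element $z\notin T$, the family
\[\cF_h\coloneqq2^T\cup\{\,Y+z\mid Y\subseteq T,~h(Y)=1\,\}\]
is an antimatroid.
The values of $h$ on the sets of size $\lfloor|T|/2\rfloor$ can be prescribed freely, so there are $2^{\Omega(2^n/\sqrt n)}$ antimatroids on $n$ elements.
\end{example}

\section{Matching Representations of Set Systems}\label{sec:rep}
Throughout this section, $(S,\cF)$ is normal and $n=|S|$.

\subsection{Representation of a Walk}\label{sec:walk}
Given a walk $C_0\to\dots\to C_\rho$, take ordered sets $Z^-$ and $Z^+$ of $\rho$ new elements each.
Let $L_a$ list $Z^-$, then $S$ in the order $C_a$, and then $Z^+$.
Note that $L_{a-1}\to L_a$.
The \emph{walk instance} is the following complete bipartite graph with $n+2\rho$ vertices on each side:
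\begin{itemize}
\item $U\coloneqq\{p_1,\dots,p_{n+\rho},q_1,\dots,q_\rho\}$, and all of these vertices are free;
\item $V\coloneqq Z^-\cup S\cup Z^+$;
\item each $p_i$ has the list $L_0$, and each $q_a$ has the list $L_a$;
\item each right vertex has the list $p_1,\dots,p_{n+\rho},q_1,\dots,q_\rho$.
\end{itemize}
Every present left vertex is covered.
For $0\le a\le\rho$ and $0\le b\le n+\rho$, let $Y(a,b)$ be the covered part of $S$ when the present left vertices are $p_1,\dots,p_b$ and $q_1,\dots,q_a$.

\begin{lemma}\label{lem:walk}
For each $a$, the sets $Y(a,b)$ with $0\le b\le n+\rho$ are exactly the sets lying on $C_a$.
Moreover, $Y(a,n+\rho)=S$.
\end{lemma}
\begin{proof}
We claim that the serial dictatorship covers the right vertices in $L_a(a+b)$ and no others.
This is clear for $a=0$.
For $a\ge1$, the vertices before $q_a$ cover $L_{a-1}(a+b-1)$ by induction.
This set consists of all but one of the first $a+b$ entries of $L_a$, and $q_a$ takes the missing entry.
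Hence $Y(a,b)=C_a(t)$ with $t=\min\{n,\max\{0,a+b-\rho\}\}$, which gives both assertions.
\end{proof}

\subsection{Superposition of Instances}
Let $\ell\ge1$.
For each integer $x$ with $0\le x<2^\ell$, write $x=\sum_{j=1}^{\ell}x_j2^{j-1}$ in binary, and let $I_x$ be a stable matching instance on the same vertex sets $U$ and $V$.
Suppose that all of $U$ is free, that all of $V$ is observed, and that the induced map $F_x$ satisfies $|F_x(X)|=|X|$ for every $X\subseteq U$.
We merge these instances into one instance $H$.

For each $r\in U\cup V$, create right vertices $r^0,\dots,r^\ell$ and free left vertices $s(r,j,c)$ for $1\le j\le\ell$ and $c\in\{0,1\}$.
We call the latter \emph{selectors}.
Each $u\in U$ is also a free left vertex of $H$, and it has a fixed copy $\hat u$.
The observed vertices are the $v^0$ with $v\in V$, and we identify $v^0$ with $v$.
The edges carry integer \emph{labels} and are as follows:
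\begin{itemize}
\item for each selector $s(r,j,c)$ and each integer $y$ with $0\le y<2^{j-1}$, an edge to $r^{j-1}$ with label $y$ and an edge to $r^j$ with label $c2^{j-1}+y$;
\item for each $u\in U$, an edge $uu^0$ with label $0$ and, for every $x$, an edge $\hat uu^\ell$ with label $x$;
\item for every $x$ and each edge $uv$ of $I_x$, a copy $\hat uv^\ell$ with label $x$.
\end{itemize}

Right vertices prefer larger labels.
Each $\hat u$ prefers smaller labels, and each selector prefers smaller values of $y$.
To break ties, direct every edge forward along the sequences
\[u,\ u^0,\ s(u,1,\cdot),\ u^1,\ \dots,\ s(u,\ell,\cdot),\ u^\ell,\ \hat u\]
and
\[\hat u,\ v^\ell,\ s(v,\ell,\cdot),\ v^{\ell-1},\ \dots,\ s(v,1,\cdot),\ v^0.\]
Among tied edges, each vertex prefers entering edges to leaving edges, and ranks copies of edges of $I_x$ as in $I_x$.
Remaining ties are broken arbitrarily.

\begin{lemma}\label{lem:super}
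The instance $H$ has $O(\ell(|U|+|V|))$ vertices.
Let $T_x\coloneqq\{\,s(r,j,x_j)\mid r\in U\cup V,~1\le j\le\ell\,\}$.
Then the map $F$ induced by $H$ satisfies
\[F(X\cup T_x)=F_x(X)\qquad(X\subseteq U,~0\le x<2^\ell).\]
\end{lemma}
\begin{proof}
The number of vertices is $(3\ell+1)(|U|+|V|)+2|U|$.
Fix $X$ and $x$, and delete the free vertices outside $X\cup T_x$.
Call an edge with right end $r^j$ \emph{tight} if its label is $x\bmod2^j$.
The selector $s(r,j,x_j)$ has exactly two tight edges, namely those with $y=x\bmod2^{j-1}$.
Thus the tight edges consist of the copy of $I_x$ and one directed path for each $r\in U\cup V$.
The path of $u\in U$ ends at $\hat u$; it starts at $u$ if $u\in X$, and at $u^0$ otherwise.
The path of $v\in V$ runs from $v^\ell$ to $v^0$.

Let $M_0$ be a stable matching of $I_x$ on $X\cup V$, and call $r\in U\cup V$ \emph{active} if $M_0$ covers it.
By assumption, the active vertices of $U$ are those of $X$.
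Extend the copy of $M_0$ to a matching $M$ as follows.
On the path of an active vertex, each left vertex not of the form $\hat u$ takes its leaving edge.
On the path of an inactive vertex, each left vertex takes its entering edge.
Then $M$ consists of tight edges and covers every present vertex except the $v^0$ with $v\in V$ inactive.
It remains to show that $M$ is stable.

We first consider unused tight edges.
One on the path of an active vertex leaves a right vertex that holds an entering edge.
One on the path of an inactive vertex leaves a left vertex that holds an entering edge, and so does a tight copy $\hat uv^\ell$ with $u\notin X$.
All of these edges are dominated by the tie-breaking rule.
An unused tight copy $\hat uv^\ell$ with $u\in X$ is dominated because $M_0$ is stable.

Now let $e$ be an edge that is not tight, with right end $r^j$.
All labels at $r^0$ are $0$, so $j\ge1$, and both ends of $e$ hold tight edges of $M$.
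If the label of $e$ is less than $x\bmod2^j$, then $e$ is dominated at $r^j$.
Suppose that it is greater.
If the left end of $e$ is some $\hat u$, then $j=\ell$, and $\hat u$ prefers its edge of label $x$.
If the left end is a selector, then $e$ has a larger value of $y$ than the tight edge parallel to it, and hence than both tight edges of that selector.
In either case, $e$ is dominated at its left end.
\end{proof}

\subsection{Representation by Stable Matchings}
Suppose that $\cF$ has finite radius $\rho$, attained at the chain $D$, and put $\ell\coloneqq\lceil\log_2|\cF|\rceil$.
Choose walks of length $\rho$ from $D$, indexed by $0\le x<2^\ell$, so that each member of $\cF$ lies on a chain of one of them.
Let $H$ be the superposition of their walk instances, in which we now observe only $S$.
Write $Y_x(a,b)$ for the sets of Lemma~\ref{lem:walk} that belong to the walk with index $x$.

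Lemma~\ref{lem:super} says nothing about $H$ when the present selectors do not form a set $T_x$.
Since the image is taken over all inputs, we must hide the output of $H$ in those cases.

A \emph{row} is a group of $2\ell$ inputs indexed by the pairs $(j,c)$.
The selectors of $H$ form $2n+4\rho$ rows, one for each vertex $r$ of the walk instances.
We use two kinds of tests, each of which has one row of inputs and one output.
\begin{itemize}
\item A \emph{conflict test} fires if, for some $j$, both inputs $(j,0)$ and $(j,1)$ are present.
\item A \emph{completeness test} fires if, for every $j$, at least one of them is present.
\end{itemize}
Each is a combination of ANDs and ORs with $O(\ell)$ vertices.
Take $2n+\rho$ conflict tests and $n+\rho$ completeness tests.
Number all rows from $1$ to $R\coloneqq5n+6\rho$, with those of the conflict tests first, those of $H$ next, and those of the completeness tests last.
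Then make the following connections.
\begin{itemize}
\item For each pair $(j,c)$, take a sorter with $R$ inputs, and connect its $i$th output to the input $(j,c)$ of row $i$.
\item Connect the first $n+\rho$ conflict tests, in order, to the inputs $p_1,\dots,p_{n+\rho}$ of $H$.
\item Connect the last $\rho$ completeness tests, in order, to the inputs $q_1,\dots,q_\rho$ of $H$.
\item For the $t$th element $v$ of $D$, take the AND of the output $v$ of $H$ and the $t$th completeness test, and then the OR of the result and the $(n+\rho+t)$th conflict test. Identify the output of this OR with $v$.
\end{itemize}
The free vertices of the resulting instance are the $2\ell R$ inputs of the sorters in the first item.
Its observed vertices are the $n$ final outputs.

\begin{theorem}\label{thm:rep}
Every normal set system $(S,\cF)$ with $|S|=n$ and finite radius $\rho$ is induced by a stable matching instance (in the sense of Definition~\ref{def:instance}) with $O((n+\rho)\log|\cF|)$ vertices.
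\end{theorem}
\begin{proof}
The instance above has $O(\ell R)$ vertices, and we evaluate its map by Lemma~\ref{lem:compose}.

We first show that every value belongs to $\cF$.
Fix any input, and let $P_i$ be the set of pairs $(j,c)$ present in row $i$.
The sorters ensure that $P_1\supseteq\dots\supseteq P_R$.
Hence the tests of each kind that fire form an initial segment.
Suppose that $b$ of the first $n+\rho$ conflict tests fire, and $\nu$ of the last $n$.
Suppose also that $\mu$ of the first $n$ completeness tests fire, and $a$ of the last $\rho$.
Then $H$ receives $p_1,\dots,p_b$ and $q_1,\dots,q_a$.
If $Y$ is the output of $H$, then the final output is
\[Y^*=\bigl(Y\cap D(\mu)\bigr)\cup D(\nu).\]

If $\mu=0$ or $\nu=n$, then $Y^*=D(\nu)\in\cF$, whatever $Y$ is.
Otherwise, the last conflict test does not fire and the first completeness test does.
For each $j$, the row of the former contains at most one of $(j,0)$ and $(j,1)$, and the row of the latter contains at least one.
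Since the $P_i$ are nested, all rows between these two equal $\{\,(j,x_j)\mid1\le j\le\ell\,\}$ for a single $x$.
These are the rows of $H$, so $Y=Y_x(a,b)$ by Lemma~\ref{lem:super}.
We now apply Lemma~\ref{lem:walk}.
\begin{itemize}
\item If $\mu<n$, then $a=0$. So $Y$ lies on $D$, and so does $Y^*$.
\item If $\nu>0$, then $b=n+\rho$. So $Y=S$, and again $Y^*$ lies on $D$.
\item If $\mu=n$ and $\nu=0$, then $Y^*=Y_x(a,b)\in\cF$.
\end{itemize}

We next show that every member of $\cF$ occurs.
By the choice of the walks and Lemma~\ref{lem:walk}, it equals $Y_x(a,b)$ for some $x$, $a$, and $b$.
For each $j$, give $R-\rho+a$ inputs to the sorter $(j,x_j)$ and $b$ inputs to the sorter $(j,1-x_j)$.
Then exactly $b$ conflict tests and $n+a$ completeness tests fire, and the present selectors form $T_x$.
This is the last case above, so the output is $Y_x(a,b)$.
\end{proof}

\begin{corollary}\label{cor:anti}
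Every antimatroid on $n$ elements is induced by a stable matching instance with $O(n^2)$ vertices, where fixed vertices, unobserved vertices, and parallel edges are allowed.
\end{corollary}
\begin{proof}
Represent the elements that belong to no member by isolated observed vertices.
If any elements remain, apply Lemma~\ref{lem:radius}(b) and Theorem~\ref{thm:rep} to them.
\end{proof}

Parallel edges cannot be avoided here.
A simple instance on $N$ vertices is described by $O(N^2\log N)$ bits, so by Example~\ref{ex:systems} some antimatroids require $N\ge2^{n/2-O(\log n)}$.

\subsection{Representation by Maximum-Weight Matchings}
\begin{theorem}\label{thm:wrep}
Every normal set system of finite radius is induced by a weighted matching instance.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:radius}(a), a single walk passes through all members of $\cF$.
Take its walk instance and observe only $S$.
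Connect the outputs of one sorter to $p_1,p_2,\dots$ and those of another to $q_1,q_2,\dots$.
By Lemma~\ref{lem:walk}, this stable matching instance induces $\cF$.

All of its lists are restrictions of one order on the edges.
The edges of the sorters come first, the connecting edges next, and the edges of the walk instance last.
Within each serial dictatorship, edges are ordered by their left ends and then by the lists of those ends.
Assign decreasing powers of two along this order.
For any input, the maximum-weight matching is then the greedy one.
It is stable, because every unused edge meets an earlier edge that is used.
\end{proof}

\section{Set Systems Induced by Matchings}\label{sec:induce}

\subsection{Set Systems Induced by Stable Matchings}
\begin{lemma}\label{lem:lower}
If a normal set system $(S,\cF)$ is the image of an incremental map $F\colon2^K\to2^S$, then both $|S|$ and the radius of $\cF$ are at most $|K|$.
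\end{lemma}
\begin{proof}
We have $F(\emptyset)=\emptyset$ and $F(K)=S$, so $|S|\le|K|$.
For each ordering $\sigma$ of $K$, the distinct values of $F$ on the prefixes of $\sigma$ define a chain $C_\sigma$ of $\cF$.

Suppose that $\sigma'$ arises from $\sigma$ by moving an element $u$ to the front.
For $t<|S|$, write $C_\sigma(t)=F(P)$ with $P$ a prefix of $\sigma$.
Then $P+u$ is a prefix of $\sigma'$.
The set $F(P+u)$ lies on $C_{\sigma'}$, contains $F(P)$, and has at most $t+1$ elements.
Hence $C_\sigma(t)\subseteq C_{\sigma'}(t+1)$, that is, $C_\sigma\to C_{\sigma'}$.

Starting from one fixed ordering, we can make any $X\subseteq K$ a prefix by $|X|$ such moves, and then $F(X)$ lies on the last chain.
\end{proof}

\begin{theorem}\label{thm:char}
For a normal set system $(S,\cF)$ with $|S|=n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cF$ is induced by a stable matching instance.
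\item[(b)] $\cF$ is the image of an incremental map.
\item[(c)] $\cF$ has finite radius $\rho$.
\item[(d)] $\cF$ is induced by a weighted matching instance.
\end{enumerate}
If they hold, then the least number of free vertices in (a) and the least total number of vertices in (a) both lie between $\max\{n,\rho\}$ and $O((n+\rho)\log|\cF|)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:inc}, Lemma~\ref{lem:lower}, Theorem~\ref{thm:wrep}, and Proposition~\ref{prop:weight} give, in this order, the implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a).
The bounds are Lemma~\ref{lem:lower} and Theorem~\ref{thm:rep}.
\end{proof}

\begin{corollary}\label{cor:univ}
Let $F\colon2^K\to2^S$ be incremental, with $F(\emptyset)=\emptyset$ and $F(K)=S\ne\emptyset$.
Then the image of $F$ is induced by a stable matching instance with $O(|K|^2)$ vertices.
\end{corollary}
\begin{proof}
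For the image $\cF$, each of $n$, $\rho$, and $\log_2|\cF|$ is at most $|K|$.
\end{proof}

Without fixed vertices, the truncation argument of Kawase and Yamaguchi \cite{KY} still works in the presence of parallel edges.
We record it in the form needed in the appendix.
For $Y\subseteq S$, obtain $G_Y$ by deleting, from the list of each left vertex, its first edge into $S\setminus Y$ and all later edges.

\begin{proposition}\label{prop:nofixed}
Let $\cF$ be induced by a stable matching instance with $K=U$, and let $Y\subseteq S$.
The set $Y'$ of observed vertices covered by a stable matching of $G_Y$, with all of $U$ present, belongs to $\cF$ and contains every member of $\cF$ that is a subset of $Y$.
Consequently, $(S,\cF)$ is an antimatroid.
\end{proposition}
\begin{proof}
A stable matching of $G_Y$ is stable in $G$ once the uncovered left vertices are deleted, because each remaining truncated edge is dominated at its left end.
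Thus $Y'\in\cF$.

If $F(X)\subseteq Y$, then in a stable matching for $X$ every present edge into $S\setminus Y$ is dominated at its left end.
This matching therefore lies in $G_Y$ and is stable there for the input $X$.
Lemma~\ref{lem:inc} gives $F(X)\subseteq Y'$.

Clearly $Y'\subseteq Y$.
So if $Y$ is a union of two members of $\cF$, then $Y=Y'\in\cF$.
Finally, $F(\emptyset)=\emptyset$, and accessibility follows from Lemma~\ref{lem:inc} by removing one vertex from a minimal $X$ with a given nonempty value $F(X)$.
\end{proof}

By Proposition~\ref{prop:weight}, this one argument also covers maximum-weight matchings, for which \cite{KY} gives a separate proof.

\subsection{Set Systems Induced by Maximum-Weight Matchings}
We show that adding fixed and unobserved vertices to a weighted instance can store only a limited amount of information.
We use the following bound.

\begin{theorem}[Warren \cite{Warren}]\label{thm:warren}
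For $p\ge d$, any $p$ real polynomials of degree at most $\delta$ in $d$ variables take at most $(4e\delta p/d)^d$ sign patterns in $\{+,-\}^p$.
\end{theorem}

\begin{theorem}\label{thm:weight}
Let $|K|=k$ and $|S|=n\ge1$.
Weighted matching instances of arbitrary size induce at most $2^{O((k+n)^3)}$ maps $2^K\to2^S$.
Consequently, for all but an $o(1)$ fraction of the antimatroids on $n$ elements, every weighted matching instance inducing the antimatroid has $\Omega(2^{n/3}n^{-1/6})$ free vertices.
\end{theorem}
\begin{proof}
Let $Q$ be the set of fixed left vertices and unobserved right vertices.
For $T\subseteq K\cup S$, let $\omega(T)$ be the maximum weight of a matching on $Q\cup T$.
Then $\omega(X\cup S)>\omega(X\cup(S-v))$ if $v\in F(X)$, and equality holds if $v\in S\setminus F(X)$.

For $\tau>1$, define a $U\times V$ matrix $A$ by $A_{uv}=\tau^{w(uv)}$ for edges and $A_{uv}=0$ otherwise, and put
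\[B\coloneqq\begin{pmatrix}I&A\\-A^\top&I\end{pmatrix}.\]
The principal minor of $B$ on a vertex set equals $\det(I+A'A'^\top)$, where $A'$ is the corresponding submatrix of $A$.
By the Cauchy--Binet formula, this is the sum of the squares of all minors of $A'$, including the empty minor $1$.
Each minor is a signed sum of terms $\tau^{w(M)}$ over matchings $M$.
Since the weights of matchings are distinct,
\[\det B[Q\cup T]=(1+o(1))\,\tau^{2\omega(T)}\qquad(\tau\to\infty).\]

We have $\det B[Q]>0$.
The Schur complement $B'$ of $B[Q]$ is a square matrix of order $N\coloneqq k+n$, and it satisfies $\det B[Q\cup T]=\det B[Q]\det B'[T]$.
Hence, for one sufficiently large $\tau$, the number
\[\det B'[X\cup S]-2\det B'[X\cup(S-v)]\]
is positive whenever $v\in F(X)$ and negative whenever $v\in S\setminus F(X)$.

These are $n2^k$ polynomials of degree at most $N$ in the $N^2$ entries of $B'$.
They do not depend on the instance, and their signs determine $F$.
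Repeat some of them so that there are $N^22^k$.
Theorem~\ref{thm:warren} then bounds the number of maps by $(4eN2^k)^{N^2}=2^{O(N^3)}$.

Adding isolated free vertices does not change the image, so the same bound counts the set systems induced with at most $k$ free vertices.
Comparison with Example~\ref{ex:systems} gives the second assertion.
\end{proof}

\section{Concluding Remark}
When fixed and unobserved vertices are allowed, stable matchings and maximum-weight matchings induce the same normal set systems as arbitrary incremental maps.
The two models differ in size.
For stable matchings with parallel edges, the number of vertices is determined by $n$ and the radius to within a factor $O(\log|\cF|)$.
For maximum-weight matchings, even the number of free vertices can be exponentially larger than both.

We do not know whether the factor $\log|\cF|$ in Theorem~\ref{thm:rep} is necessary.
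In particular, the worst-case number of vertices for an antimatroid on $n$ elements is known only to lie between $\Omega(n)$ and $O(n^2)$.

\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{On the Need for Fixed Vertices}
We show that Corollary~\ref{cor:anti} fails without fixed vertices, using the rank method of Razborov \cite{Razborov90}.

Let $|T|=n$, let $h\colon2^T\to\{0,1\}$ be monotone, and let $A$ be a real matrix with rows indexed by $h^{-1}(1)$ and columns indexed by $h^{-1}(0)$.
For $\cP\subseteq2^T$, let $\varphi(\cP)$ be the rank of the submatrix formed by the rows in $\cP$ and the columns outside $\cP$.
The function $\varphi$ is nonnegative and submodular \cite{Razborov90,Razborov92}, and $\varphi(\emptyset)=\varphi(2^T)=0$.
For $i\in T$, put $\cH_i\coloneqq\{\,Y\subseteq T\mid i\in Y\,\}$.

\begin{theorem}[Pitassi--Robere \cite{PR}]\label{thm:PR}
There is a constant $\alpha>0$ such that, for infinitely many $n$, some $h$ and some nonzero $A$ as above satisfy $\operatorname{rank}A\ge2^{\alpha n}\max_{i\in T}\varphi(\cH_i)$.
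\end{theorem}

\begin{theorem}\label{thm:fixed}
For infinitely many $n$, there is an antimatroid on $n+1$ elements such that every stable matching instance with $K=U$ that induces it has $|U|\ge2^{\alpha n}/n$.
This holds even with parallel edges and unobserved vertices.
\end{theorem}
\begin{proof}
Take $h$ and $A$ from Theorem~\ref{thm:PR}, and suppose that an instance with $K=U$ induces the antimatroid $\cF_h$ on $T+z$ from Example~\ref{ex:systems}.
For each $Y\subseteq T$, fix a stable matching $M_Y$ of $G_{Y+z}$ with all of $U$ present.
By Proposition~\ref{prop:nofixed}, it covers $z$ if and only if $h(Y)=1$.

For each edge $e=uv$, define three families of sets $Y\subseteq T$:
\begin{itemize}
\item $Y\in\cM_e$ if $e\in M_Y$;
\item $Y\in\cP_e$ if $e$ is an edge of $G_{Y+z}$ that is not dominated at $u$ by $M_Y$;
\item $Y\in\cQ_e$ if $v$ prefers an edge of $M_Y$ to $e$.
\end{itemize}
Stability gives $\cP_e\cap\cQ_e=\cP_e\setminus\cM_e$ and $\cP_e\cup\cQ_e=\cQ_e\cup\cM_e$.
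By submodularity,
\[\varphi(\cQ_e\cup\cM_e)-\varphi(\cQ_e)\le\varphi(\cP_e)-\varphi(\cP_e\setminus\cM_e).\]
We sum this inequality over all edges.

Along the list of a right vertex $v$, the left-hand sides telescope to $\varphi(\{\,Y\mid M_Y\text{ covers }v\,\})$.
This is nonnegative, and it equals $\operatorname{rank}A$ for $v=z$.

Along the list $e_1,e_2,\dots$ of a left vertex, put $\cR_0\coloneqq2^T$ and $\cR_t\coloneqq\cP_{e_t}\setminus\cM_{e_t}$.
Then $\cP_{e_t}=\cR_{t-1}$, unless $e_t$ is the first edge of the list that leads to some $i\in T$.
In that case $\cP_{e_t}=\cR_{t-1}\cap\cH_i$, and so $\varphi(\cP_{e_t})\le\varphi(\cR_{t-1})+\varphi(\cH_i)$.
Thus the right-hand sides along this list sum to at most $\sum_{i\in T}\varphi(\cH_i)$.

Altogether $\operatorname{rank}A\le n|U|\max_{i\in T}\varphi(\cH_i)$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Blair} C.~Blair, Every finite distributive lattice is a set of stable matchings, Journal of Combinatorial Theory, Series A 37 (1984) 353--356.
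\bibitem{CF} K.~Cechl\'arov\'a, T.~Fleiner, On a generalization of the stable roommates problem, ACM Transactions on Algorithms 1 (2005) 143--156.
\bibitem{CFL} S.~A. Cook, Y.~Filmus, D.~T.~M. L\^e, The complexity of the comparator circuit value problem, arXiv:1208.2721.
\bibitem{CK} V.~P. Crawford, E.~M. Knoer, Job matching with heterogeneous firms and workers, Econometrica 49 (1981) 437--450.
\bibitem{EF} C.~En, Y.~Faenza, All finite lattices are stable matching lattices, arXiv:2504.17916.
\bibitem{Fleiner} T.~Fleiner, A fixed-point approach to stable matchings and some applications, Mathematics of Operations Research 28 (2003) 103--126.
\bibitem{GS} D.~Gale, L.~S. Shapley, College admissions and the stability of marriage, American Mathematical Monthly 69 (1962) 9--15.
\bibitem{HM} J.~W. Hatfield, P.~R. Milgrom, Matching with contracts, American Economic Review 95 (2005) 913--935.
\bibitem{KNO} K.~Kashiwabara, M.~Nakamura, Y.~Okamoto, The affine representation theorem for abstract convex geometries, Computational Geometry 30 (2005) 129--144.
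\bibitem{KY} Y.~Kawase, Y.~Yamaguchi, Antimatroids induced by matchings, arXiv:1705.05510.
\bibitem{KLS} B.~Korte, L.~Lov\'asz, R.~Schrader, Greedoids, Springer, 1991.
\bibitem{Koshevoy} G.~A. Koshevoy, Choice functions and abstract convex geometries, Mathematical Social Sciences 38 (1999) 35--44.
\bibitem{MS} E.~W. Mayr, A.~Subramanian, The complexity of circuit value and network stability, Journal of Computer and System Sciences 44 (1992) 302--323.
\bibitem{MW} D.~G. McVitie, L.~B. Wilson, Stable marriage assignment for unequal sets, BIT 10 (1970) 295--309.
\bibitem{OPL} M.~Ostrovsky, R.~Paes Leme, Gross substitutes and endowed assignment valuations, Theoretical Economics 10 (2015) 853--865.
\bibitem{PR} T.~Pitassi, R.~Robere, Strongly exponential lower bounds for monotone computation, in: Proceedings of STOC, 2017, 1246--1255.
\bibitem{Potechin} A.~Potechin, A note on amortized branching program complexity, arXiv:1611.06632.
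\bibitem{Razborov90} A.~A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, Combinatorica 10 (1990) 81--93.
\bibitem{Razborov92} A.~A. Razborov, On submodular complexity measures, in: Boolean Function Complexity, Cambridge University Press, 1992, 76--83.
\bibitem{RZ} R.~Robere, J.~Zuiddam, Amortized circuit complexity, formal complexity measures, and catalytic algorithms, in: Proceedings of FOCS, 2021, 759--769.
\bibitem{Rosenbloom} A.~Rosenbloom, Monotone real circuits are more powerful than monotone Boolean circuits, Information Processing Letters 61 (1997) 161--164.
\bibitem{Warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968) 167--178.
\end{thebibliography}

\end{document}
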